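# A SHORT PROOF OF THE REGRET BOUND FOR REINFORCE IN TABULAR MDPS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that REINFORCE has expected regret $O_{\mathcal M}(\log K/\eta)$ over $K$ episodes of a finite-horizon tabular MDP, for every step size $\eta\le\bar\eta/\log K$. This is the main theorem of Anonymous (2026). The proof has two steps. First, regret is at most a logarithmic term plus a sum of squared probabilities of suboptimal actions. Second, one supermartingale per state bounds this sum at each stage in terms of the same sum at later stages. No mean flow, tracking estimate, or lower bound on state visitation is needed. The argument also strengthens the theorem: $1/\bar\eta$ is polynomially bounded, no constant depends on the smallest transition probability, and the coefficient of $\log K/\eta$ is the number of suboptimal state–action pairs.

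## 1 Introduction

REINFORCE (Williams, 1992) explores only through the randomness of the policy it is improving. In finite-horizon tabular MDPs, this suffices for almost sure convergence (Robertson et al., 2025). Anonymous (2026) proved a finite-time counterpart: with step size $\bar\eta/\log K$, the expected regret is $O_{\mathcal M}(\log^2K)$.

That proof first shows that a deterministic mean flow visits every reachable state often enough to learn it. It then tracks this flow with the stochastic iterates, switches to a barrier argument once all states have been learned, and telescopes a stopped, geometrically weighted potential. This raises a question.

> *Can the regret be bounded directly on the iterates, without establishing when any state is learned?*

**Challenge.** Mistakes at later stages bias the returns seen at earlier stages. The bias can divert the learner from the very states at which it needs practice, so the time needed to learn them is hard to control. However, a state causes bias only to the extent that it is visited. We therefore bound its total occupancy-weighted error, regardless of when that error occurs.

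**Contribution 1: Regret Reduces to Squared Mistake Probabilities.** The sum of all suboptimal logits drifts downward at least at the rate of the regret, up to an error quadratic in the probabilities of suboptimal actions. This holds for every policy, so no stage weights or stopping times are required.

**Contribution 2: One Inequality Absorbs Noise and Bias.** We adapt the bandit Lyapunov function of Jia & Ouyang (2026) to allow several optimal actions, and write its increments as a moment generating function. A single variance estimate then absorbs both the sampling noise and the bias from later stages. What remains is the same quadratic quantity at those stages, so backward induction closes the proof.

Sections 2–4 give the setting, the results, and the three lemmas behind them. Appendices A and B contain the complete proofs. Appendices C and D cover related work and limitations.

## 2 Setting and Algorithm

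### 2.1 MDP and Notation

The MDP $\mathcal M$ has disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$ with union $\mathcal S$, a set $\mathcal A$ of $A$ actions, an initial distribution on $\mathcal S_1$, transitions $P$ from each stage to the next, and rewards $r(s,a)\in[0,1]$. A state determines its stage, so we omit stage indices where possible. For a Markov policy $\pi$, let $V^\pi,Q^\pi$ be its value functions, $d^\pi(s)$ the probability of visiting $s$, and $\mathbb E^\pi$ the expectation over a trajectory $(S_h,A_h)_{h\le H}$.

The gaps are $\Delta(s,a):=V^\star(s)-Q^\star(s,a)\in[0,H]$. Let $O_s$ be the set of actions with zero gap and $B_s$ its complement. A state is *reachable* if some policy visits it with positive probability. It is *active* if it is reachable and $B_s\neq\varnothing$. Put

$$\mathcal I_+:=\{(s,b):s\text{ active},\ b\in B_s\},\qquad \Delta_{\min}:=\min_{(s,b)\in\mathcal I_+}\Delta(s,b).$$

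We assume $\mathcal I_+\ne\varnothing$, since otherwise the regret is zero. In particular, $A\ge2$.

Define the mistake probability, the local loss, and the mean squared mistake probability at stage $h$ by

$$u^\pi(s):=\pi(B_s\mid s),\qquad \ell^\pi(s):=\sum_a\pi(a\mid s)\Delta(s,a)\le Hu^\pi(s),\qquad q_h^\pi:=\sum_{s\in\mathcal S_h}d^\pi(s)u^\pi(s)^2 .$$

The value errors are $\varepsilon^\pi(s):=V^\star(s)-V^\pi(s)$ and $\varepsilon^\pi(s,a):=Q^\star(s,a)-Q^\pi(s,a)$. The Bellman equations give $\varepsilon^\pi(s)=\ell^\pi(s)+\sum_a\pi(a\mid s)\varepsilon^\pi(s,a)$ and $\varepsilon^\pi(s,a)=\sum_xP(x\mid s,a)\varepsilon^\pi(x)$, where the last sum is zero at stage $H$. Unrolling them yields the performance-difference identities (cf. Kakade & Langford, 2002): for $s\in\mathcal S_h$,

$$\varepsilon^\pi(s)=\mathbb E^\pi\Big[\sum_{j\ge h}\ell^\pi(S_j)\,\Big|\,S_h=s\Big],\qquad \varepsilon^\pi(s,a)=\mathbb E^\pi\Big[\sum_{j>h}\ell^\pi(S_j)\,\Big|\,S_h=s,A_h=a\Big].\tag{1}$$

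The regret of $\pi$ is therefore $\mathcal R(\pi):=\mathbb E[\varepsilon^\pi(S_1)]=\sum_sd^\pi(s)\ell^\pi(s)$.

### 2.2 REINFORCE

The logits start at $\theta_1=0$. Episode $k$ samples one trajectory from the policy $\pi_k(a\mid s)\propto e^{\theta_k(s,a)}$ and computes the returns $G_{k,h}:=\sum_{j\ge h}r(S_{k,j},A_{k,j})$. For $s\in\mathcal S_h$, the update is

$$\theta_{k+1}(s,a)=\theta_k(s,a)+\eta\,\mathbf 1\{S_{k,h}=s\}\,G_{k,h}\big(\mathbf 1\{A_{k,h}=a\}-\pi_k(a\mid s)\big).\tag{2}$$

The logits at each state always sum to zero. We let (2) run for all $k\ge1$ and set $\mathrm{Reg}_K:=\sum_{k\le K}\mathcal R(\pi_k)$.

A subscript $k$ replaces the superscript $\pi_k$, and $\mathbb E_k$ denotes expectation given the first $k-1$ episodes. The only properties of the returns that we use are

$$0\le G_{k,h}\le H,\qquad \mathbb E_k[G_{k,h}\mid S_{k,h}=s,A_{k,h}=a]=Q_k(s,a).\tag{3}$$

In particular,

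$$\mathbb E_k[\theta_{k+1}(s,a)-\theta_k(s,a)]=\eta\, d_k(s)\pi_k(a\mid s)\big(Q_k(s,a)-V_k(s)\big).\tag{4}$$

## 3 Main Results

### 3.1 Regret Bound

Define

$$\kappa:=\frac{\Delta_{\min}}{24AH^2},\qquad C:=\frac{6AH^3}{\Delta_{\min}},\qquad T_{H+1}:=1,\qquad T_h:=|\mathcal S_h|\,e^{2CT_{h+1}}\quad(h\le H).\tag{5}$$

Since $C\ge6A$, we have $T_1\ge\dots\ge T_H>A$.

**Theorem 3.1 (Regret bound).** *For every $K\ge1$ and $0<\eta\le\kappa$,*

$$\mathbb E[\mathrm{Reg}_K]\le\frac{|\mathcal I_+|\log(1+\eta HK)+H^2T_1}{\eta}+|\mathcal S|H^3Ke^{-\kappa/\eta}.\tag{6}$$

### 3.2 Instance Dependence and Step Selection

Theorem 3.1 of Anonymous (2026) asserts inequality (7) below for some constants $\mu_0\in(0,1/A)$ and $\bar\eta\in(0,1)$. These may depend on $H$, $A$, $(|\mathcal S_h|)_h$, $\Delta_{\min}$, and the smallest positive initial or transition probability $p_{\min}$. There, $\mu_0$ also bounds the probability of optimal actions from below. We recover both statements with new constants that do not involve $p_{\min}$.

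**Corollary 3.2 (The theorem of Anonymous, 2026).** *Let*

$$\mu_0:=\frac1{2H^2T_1}\in(0,1/A),\qquad \bar\eta:=\frac{\kappa}{\log_2(4|\mathcal S|H^2)}\in(0,1),$$

*and let $L_K(\eta):=\log\big(A|\mathcal S|K[1+K(\eta H+\eta^2H^2)]\big)$. For every $K\ge2$ and $0<\eta\le\bar\eta/\log K$,*

$$\mathbb E[\mathrm{Reg}_K]\le\frac{A\big(L_K(\eta)+\eta H\big)}{\eta\mu_0}\sum_{h=1}^H|\mathcal S_h|(1+\mu_0^{-1})^{h-1}+2H=O_{\mathcal M}\Big(\frac{\log K}{\eta}\Big).\tag{7}$$

*Moreover, with probability at least $1-1/K$, we have $\pi_k(O_s\mid s)>\mu_0$ for all $k$ and $s$.*

The choice $\eta=\bar\eta/\log K$ gives expected regret $O_{\mathcal M}(\log^2K)$. The choice $\eta=(1+\log K)^{-2}$ is admissible for all but finitely many $K$, and $\mathrm{Reg}_K\le HK$ covers the rest. It therefore gives $O_{\mathcal M}(\log^3K)$ without knowledge of the instance.

## 4 Main Techniques

The proof is organized around the sum $\sum_{k,h}q_{k,h}$. Section 4.1 reduces regret to this sum, and Section 4.2 bounds it.

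### 4.1 A Linear Potential with a Quadratic Error

By (4), a suboptimal logit moves at a rate proportional to its probability times its advantage. The advantage is at most minus the gap, plus a value error. The gap term produces exactly the regret. The value error is itself caused by mistakes, so its contribution is quadratic in the mistake probabilities. Finally, the expectation of a logit can fall only logarithmically in $K$.

**Lemma 4.1 (Reduction to squared mistakes).** *If $\eta H\le1$, then*

$$\mathbb E[\mathrm{Reg}_K]\le\frac{|\mathcal I_+|}{\eta}\log(1+\eta HK)+H^2\,\mathbb E\sum_{k=1}^K\sum_{h=1}^Hq_{k,h}.$$

### 4.2 Square Summability and the Probability of Optimal Actions

**Lemma 4.2 (Square summability).** *If $0<\eta\le\kappa$, then with probability at least $1-|\mathcal S|e^{-\kappa/\eta}$,*

$$\eta\sum_{k=1}^\infty\sum_{h=1}^Hq_{k,h}\le T_1\qquad\text{and}\qquad\pi_k(O_s\mid s)\ge1/T_1\quad\text{for all }k,s.$$

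To prove this, we give each active state $s$ a nonnegative potential of its own logits $\theta\in\mathbb R^{\mathcal A}$:

$$\Phi^s(\theta):=\sum_{b\in B_s}\log\bigg(1+\lambda\exp\Big(\theta_b-\frac1{|O_s|}\sum_{o\in O_s}\theta_o\Big)\bigg),\qquad\lambda:=\frac{2H}{\Delta_{\min}}\ge2.\tag{8}$$

Write $\Phi_k^s:=\Phi^s(\theta_k(s,\cdot))$. Squared mistakes at $s$ push this potential down, and only squared mistakes at later stages push it up.

**Lemma 4.3 (One-step inequality).** *If $0<\eta\le\kappa$ and $s\in\mathcal S_h$ is active, then for every $k$,*

$$\mathbb E_k\exp\Big(\frac\kappa\eta(\Phi^s_{k+1}-\Phi^s_k)\Big)\le\exp\Big(-\frac\kappa Ce^{-\Phi_k^s}d_k(s)u_k(s)^2+\kappa C\sum_{j>h}q_{k,j}\Big).$$

If the later stages contribute a bounded total, the potential stays bounded. The factor $e^{-\Phi^s_k}$ is then bounded below, so the total at $s$ is bounded too. Each stage costs one exponential, which explains the recursion (5).

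## 5 Lower Bounds and the Scope of the Guarantee

The tower $T_1$ enters (6) only additively, and a tower of nearly this height is necessary. Anonymous (2026, Theorem 5.1) constructs two-action chains with $\Delta_{\min}=1/4$ on which $\mathbb E[\mathrm{Reg}_K]\ge K/8$ whenever $\eta$ is small enough and $\eta K\le U_H/2$. For large $H$, the number $U_H$ is at least a tower of $H-O(\log H)$ exponentials. Set $\eta=U_H/(2K)$, multiply (6) by $\eta$, and let $K\to\infty$. This gives

$$U_H/16\le|\mathcal I_+|\log(1+HU_H/2)+H^2T_1,$$

and the same holds for any constant that could replace $T_1$. Our proofs do not use this lower bound.

Because the returns enter only through (3), all our results also hold when each visit to $(s,a)$ draws an independent reward in $[0,1]$ with mean $r(s,a)$. Anonymous (2026, Appendix I) leaves random rewards open.

## 6 Conclusion

The regret bound for REINFORCE follows from one drift identity and one exponential supermartingale per state. Occupancy-weighted squared mistake probabilities measure both the error in the drift identity and the bias passed to earlier stages. Bounding them by backward induction makes it unnecessary to analyze how quickly states are explored.

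## A Proof of the Regret Bound

Both proof appendices use $e^x\le1+x+x^2$ for $|x|\le1$. Since $|\theta_k(s,a)|\le\eta Hk$, all expectations below are finite.

### A.1 Proof of the Main Bound and Its Corollary

*Proof of Theorem 3.1.* Lemma 4.1 applies because $\kappa H\le1$. The sum $\sum_{k\le K}\sum_hq_{k,h}$ is at most $T_1/\eta$ on the event of Lemma 4.2, and it is always at most $HK$. Its expectation is therefore at most $T_1/\eta+HK|\mathcal S|e^{-\kappa/\eta}$. □

*Proof of Corollary 3.2.* Since $K\ge2$,

$$\kappa/\eta\ge\big(1+\log_2(2|\mathcal S|H^2)\big)\log K\ge\log(2|\mathcal S|H^2K)>1.$$

Thus $\eta\le\kappa$ and $|\mathcal S|e^{-\kappa/\eta}\le1/(2H^2K)$. Lemma 4.2 now gives the probability statement, and the last term of (6) is at most $H/2$.

Next, $|\mathcal I_+|\le A|\mathcal S|$, and $L_K(\eta)\ge\max\{1,\log(1+\eta HK)\}$ because $A|\mathcal S|K\ge4$. Hence (6) gives

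$$\mathbb E[\mathrm{Reg}_K]\le\frac{(A|\mathcal S|+H^2T_1)L_K(\eta)}{\eta}+\frac H2\le\frac{A|\mathcal S|L_K(\eta)}{\eta\mu_0}+\frac H2,$$

which implies (7). □

### A.2 The Linear Potential

*Proof of Lemma 4.1.* Let $Y_k:=\sum_{(s,b)\in\mathcal I_+}\theta_k(s,b)$. Since $Q_k\le Q^\star$, we have $Q_k(s,b)-V_k(s)\le\varepsilon_k(s)-\Delta(s,b)$. Summing (4) over $\mathcal I_+$ gives

$$\eta^{-1}\mathbb E_k[Y_{k+1}-Y_k]\le-\mathcal R(\pi_k)+\sum_sd_k(s)u_k(s)\varepsilon_k(s).$$

By (1), the bound $\ell_k\le Hu_k$, and Cauchy–Schwarz, the last sum equals

$$\mathbb E^{\pi_k}\sum_{h\le j}u_k(S_h)\ell_k(S_j)\le H\,\mathbb E^{\pi_k}\Big[\Big(\sum_hu_k(S_h)\Big)^2\Big]\le H^2\sum_hq_{k,h}.$$

Telescoping from $Y_1=0$ yields

$$\mathbb E[\mathrm{Reg}_K]\le-\eta^{-1}\mathbb E[Y_{K+1}]+H^2\,\mathbb E\sum_{k\le K}\sum_hq_{k,h}.\tag{9}$$

Now fix $(s,b)\in\mathcal I_+$ and put $x:=\theta_{k+1}(s,b)-\theta_k(s,b)$. By (2)–(4), $|x|\le\eta H\le1$, and both $-\mathbb E_k[x]$ and $\mathbb E_k[x^2]$ are at most $\eta H\pi_k(b\mid s)$. Therefore

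$$\mathbb E_ke^{-\theta_{k+1}(s,b)}\le e^{-\theta_k(s,b)}\big(1+2\eta H\pi_k(b\mid s)\big)=e^{-\theta_k(s,b)}+\frac{2\eta H}{\sum_ae^{\theta_k(s,a)}}.$$

The logits sum to zero, so the denominator is at least $A\ge2$ by the AM–GM inequality. Thus $\mathbb Ee^{-\theta_{K+1}(s,b)}\le1+\eta HK$. Jensen's inequality gives $-\mathbb E[\theta_{K+1}(s,b)]\le\log(1+\eta HK)$. Substituting into (9) proves the lemma. □

## B Proof of Square Summability

### B.1 Backward Induction

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(M_n)_{n\ge0}$ with $M_0=1$ satisfies $\mathbb P(\sup_nM_n\ge z)\le1/z$ for all $z>0$.

*Proof of Lemma 4.2.* For active $s\in\mathcal S_h$ and $n\ge0$, define

$$W_n^s:=\Phi^s_{n+1}-\Phi^s_1+\frac\eta C\sum_{k\le n}e^{-\Phi^s_k}d_k(s)u_k(s)^2-\eta C\sum_{k\le n}\sum_{j>h}q_{k,j}.$$

By Lemma 4.3, $\exp(\kappa W_n^s/\eta)$ is a supermartingale starting at one. Hence, with probability at least $1-|\mathcal S|e^{-\kappa/\eta}$, we have $W^s_n\le1$ for all active $s$ and all $n$. On this event we show by backward induction that

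$$1+\eta\sum_{k\ge1}\sum_{j\ge h}q_{k,j}\le T_h.\tag{10}$$

For $h=H+1$, both sides equal one. Assume (10) at $h+1$, write $t:=T_{h+1}\ge1$, and let $s\in\mathcal S_h$ be active. Since $1+\Phi_1^s\le1+A\lambda\le C$, the inequality $W_n^s\le1$ gives

$$\Phi^s_{n+1}+\frac\eta C\sum_{k\le n}e^{-\Phi_k^s}d_k(s)u_k(s)^2\le C+C(t-1)=Ct\qquad(n\ge0).$$

Both terms on the left are nonnegative. The first gives $\Phi_k^s\le Ct$ for all $k$. The second then gives $\eta\sum_kd_k(s)u_k(s)^2\le C^2te^{Ct}$. Inactive states have $d_k(s)u_k(s)=0$. The left side of (10) is therefore at most

$$t+|\mathcal S_h|C^2te^{Ct}\le|\mathcal S_h|\big(1+(Ct)^2\big)e^{Ct}\le|\mathcal S_h|e^{2Ct}=T_h,$$

where we used $1+x^2\le e^x$ for $x\ge0$. This completes the induction.

For active $s\in\mathcal S_h$, the algebraic inequality (11) below gives $\pi_k(O_s\mid s)\ge e^{-\Phi_k^s}\ge e^{-CT_{h+1}}\ge1/T_1$. An inactive state either has only optimal actions or is never updated. In both cases $\pi_k(O_s\mid s)\ge1/A>1/T_1$. □

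### B.2 The One-Step Inequality

*Proof of Lemma 4.3.* Condition on the first $k-1$ episodes and drop $k$ and $s$ from the notation. Thus $\pi_a,\Delta_a,Q_a,\varepsilon_a$ refer to the pair $(s,a)$. Put $m:=|O|$ and $\alpha:=1-u$. Let $p$ be the geometric mean of $(\pi_o)_{o\in O}$, so that $p\le\alpha/m$. Then

$$e^{\Phi(\theta)}=\prod_{b\in B}\Big(1+\frac{\lambda\pi_b}{p}\Big)\ge1+\frac u\alpha=\frac1\alpha.\tag{11}$$

Define

$$\sigma_b:=\frac{\lambda\pi_b}{p+\lambda\pi_b},\qquad w:=\frac{\alpha u}{m}\sum_{b\in B}\sigma_b .$$

Because $\sigma_b\ge\pi_b/(p+\pi_b)\ge\pi_b$, inequality (11) implies

$$w\ge e^{-\Phi(\theta)}u^2/A.\tag{12}$$

**The increment as a moment generating function.** Let $(\xi_b)_{b\in B}$ be independent Bernoulli variables with means $\sigma_b$, independent of the episode, and let $N:=\sum_b\xi_b$. Define a random vector $v\in\mathbb R^{\mathcal A}$ by $v_b:=\xi_b$ on $B$ and $v_o:=-N/m$ on $O$. For any $x\in\mathbb R^{\mathcal A}$, with average $\bar x$ over $O$,

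$$e^{\Phi(\theta+x)-\Phi(\theta)}=\prod_{b\in B}\big(1-\sigma_b+\sigma_be^{x_b-\bar x}\big)=\mathbb E_v\,e^{\langle v,x\rangle}.\tag{13}$$

**Drift and variance.** We claim that

$$\mathbb E_v\operatorname{Cov}_\pi(v,\Delta)\ge\tfrac12\Delta_{\min}w,\qquad\mathbb E_v\operatorname{Var}_\pi(v)\le3Aw.\tag{14}$$

Use the formula $\operatorname{Cov}_\pi(f,g)=\sum_{\{a,a'\}}\pi_a\pi_{a'}(f_a-f_{a'})(g_a-g_{a'})$, where the sum is over unordered pairs of distinct actions. Pairs inside $O$ contribute nothing.

Pairs with $o\in O$ and $b\in B$ have total weight $\alpha u$, and $w=\alpha u\,\mathbb E_v[N/m]$. The difference $v_b-v_o=\xi_b+N/m$ is at least $N/m$. It is also at most $A/m$ and at most $2N$, so its square is at most $2AN/m$. In expectation, these pairs contribute at least $\Delta_{\min}w$ to the covariance and at most $2Aw$ to the variance.

For pairs inside $B$, use $|\xi_b-\xi_c|\le(1-\xi_b)+(1-\xi_c)$ and $\pi_b(1-\sigma_b)=p\sigma_b/\lambda$ to obtain

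$$\sum_{\{b,c\}\subseteq B}\pi_b\pi_c\,\mathbb E_v|\xi_b-\xi_c|\le u\sum_{b\in B}\pi_b(1-\sigma_b)=\frac{up}\lambda\sum_{b\in B}\sigma_b\le\frac w\lambda .$$

These pairs contribute at least $-Hw/\lambda=-\Delta_{\min}w/2$ to the covariance and at most $w/\lambda\le Aw$ to the variance. This proves (14).

**Noise and bias.** Put $\zeta_a:=v_a-\langle\pi,v\rangle$, so that $|\zeta_a|\le A$. Apply (13) to the increment (2) and raise both sides to the power $\kappa/\eta\ge1$. Jensen's inequality gives

$$\exp\Big(\frac\kappa\eta(\Phi_{k+1}-\Phi_k)\Big)\le\mathbb E_v\exp\big(\kappa\,\mathbf 1\{S_{k,h}=s\}\,G_{k,h}\,\zeta_{A_{k,h}}\big).$$

The exponent on the right has absolute value at most $\kappa HA\le1$. Let $\mathsf E$ average over $v$ and an independent action $a\sim\pi$. By (3) and $e^x\le1+x+x^2$,

$$\mathbb E_k\exp\Big(\frac\kappa\eta(\Phi_{k+1}-\Phi_k)\Big)\le1+d\,\mathsf E\big[\kappa\zeta_aQ_a+\kappa^2H^2\zeta_a^2\big].\tag{15}$$

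Substitute $Q_a=V^\star(s)-\Delta_a-\varepsilon_a$. The constant $V^\star(s)$ drops out because $\sum_a\pi_a\zeta_a=0$. The bias term satisfies $-\kappa\zeta_a\varepsilon_a\le\kappa^2H^2\zeta_a^2+\varepsilon_a^2/(4H^2)$. The quantities $\mathsf E[\zeta_a\Delta_a]$ and $\mathsf E[\zeta_a^2]$ are those bounded in (14), so

$$\mathsf E\big[\kappa\zeta_aQ_a+\kappa^2H^2\zeta_a^2\big]\le-\frac{\kappa\Delta_{\min}w}2+6A\kappa^2H^2w+\frac{\mathsf E[\varepsilon_a^2]}{4H^2}=-\frac{\kappa\Delta_{\min}w}4+\frac{\mathsf E[\varepsilon_a^2]}{4H^2}.$$

By (12), $\Delta_{\min}w/4\ge e^{-\Phi_k}u^2/C$. By (1), Jensen's inequality, and Cauchy–Schwarz,

$$d\,\mathsf E[\varepsilon_a^2]\le\mathbb E^{\pi_k}\Big[\Big(\sum_{j>h}\ell_k(S_j)\Big)^2\Big]\le H^3\sum_{j>h}q_{k,j}.$$

Since $H/4=\kappa C$, the right side of (15) is at most

$$1-\frac\kappa Ce^{-\Phi_k}\,d\,u^2+\kappa C\sum_{j>h}q_{k,j}.$$

The inequality $1+x\le e^x$ finishes the proof. □

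## C Related Work

**Regret control in bandits.** The closest technique is that of Jia & Ouyang (2026). For a bandit with a unique optimal arm, they introduce the Lyapunov function $\prod_b(1+\lambda\pi_b/\pi_o)$, up to an affine change, and use it to bound the accumulated squares of the suboptimal probabilities. They treat a diffusion model and also the discrete-time algorithm. When the optimal action is unique, (8) is the logarithm of their product.

Splitting bandit regret into a logarithmic term and a squared-probability term appears in their work and in Baudry et al. (2025). The drift of a sum of logits and the estimate on $e^{-\theta}$ in Appendix A.2 follow Lattimore (2026), and the subsequent use of Jensen's inequality follows Jia & Ouyang. Mei et al. (2023) exploit the fact that gradient noise shrinks together with the expected progress.

What we add is the treatment of ties through the average optimal logit, the representation (13), and the bias term in Lemma 4.3. Together with the multistage Lemma 4.1, these let the bandit argument be iterated across stages.

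**From bandits to MDPs.** Backward induction over stages is used by Robertson et al. (2025) and by Anonymous (2026), to whom the bound (7) is due. The latter also charges value errors to later stages, through a first-order quantity called Bellman debt. Our use of (1) is a second-order version of that idea. It replaces the mean-flow visitation bounds, readiness schedule, tracking estimate, barrier, and stopped weighted potential of that paper's Appendices A–D.

## D Limitations and Open Directions

**Step sizes.** Lemma 4.2 holds for all time at a fixed step size. The expected regret bound still needs $\eta$ of order at most $1/\log K$ to control the last term of (6). Time-varying steps are not treated.

**Constants and policy class.** The constants in (5) are not optimized. The proof uses separate logits for each state and stage, and does not cover shared parameters.
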